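# How far can a hereditary Bayes rule go? Exact rates between weak Besov and tree-Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Gaussian white noise model with noise level $\epsilon$, the Haar basis and the squared $\mathbb L_2$ loss. Autin, Picard and Rivoirard showed that Bayes rules reach the maxiset of thresholding. They also showed that limited hereditary shrinkage rules, with a threshold proportional to $\epsilon\sqrt{\log(1/\epsilon)}$, have an ideal maxiset of tree-Besov type. We prove that no such hereditary rule reaches this ideal maxiset if it is a posterior mean, a coordinatewise posterior median or a penalized least squares estimator, whatever the prior or the penalty. At smoothness $s$, it loses at least the factor $(\log(1/\epsilon))^{2s/(1+2s)}$ on the balls of this space, which is as much as hard thresholding loses.

We then join the two maxisets by a scale of spaces. For a large enough threshold constant, we find on each of them the exact order of the best risk of hereditary Bayes rules. These rules can cover a definite part of the scale. One mixture of Gaussian priors, which does not depend on $s$, covers all of that part, and its maxiset strictly contains that of thresholding.

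*Key words and phrases:* maxiset, Bayes rule, hereditary rule, tree-Besov space, lower bound.

## 1 Introduction

The purpose of this paper is to measure how much of the advantage of hereditary rules over thresholding remains when the rule has to come from a prior.

The maxiset of a procedure $\hat f_\epsilon$ at a rate $\alpha_\epsilon$ is the set of functions $f$ for which $\sup_\epsilon\alpha_\epsilon^{-1}\mathbb E_f\|\hat f_\epsilon-f\|_2^2$ is finite. Throughout, the rate is $t_\epsilon^{4s/(1+2s)}$, where $s>0$, $t_\epsilon=\epsilon\sqrt L$ and $L=\log(1/\epsilon)$.

[Autin et al., 2004] determined the best possible maxiset in two classes of shrinkage rules that use a limited number of levels. An *elitist* rule retains an empirical coefficient only if it exceeds a threshold $mt_\epsilon$. With $r=2/(1+2s)$, the ideal maxiset of this class is $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r$, where $W_r$ is the weak Besov space. It is reached by thresholding, and also by posterior means and medians under priors with heavy tails or with a large Gaussian variance. A *hereditary* rule may in addition retain the ancestors of a large coefficient. The ideal maxiset becomes $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r^T$, where $W^T_r$ is the tree-Besov space. It is reached by the hard and soft tree rules, which are not derived from a prior.

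One might expect a prior with suitable dependence along the tree to give an ideal hereditary rule. We show that no prior does. To say how close one can come, we introduce spaces $\mathcal W_\kappa$, $\kappa\ge0$, which decrease from the hereditary ideal ($\kappa=0$) to the elitist ideal ($\kappa\ge s+\frac12$). For $m\ge4\sqrt3$, the best maximal risk on a ball of $\mathcal W_\kappa$ is of exact order $t_\epsilon^{4s/(1+2s)}L^{e}$, with $e$ as follows.

| Class of rules | Exponent $e$ | $e=0$ if and only if |
|---|---|---|
| hereditary | $0$ | always |
| hereditary and Bayes | $e_B=\frac{2s}{1+2s}\big(1-\frac{2+2s}{1+2s}\kappa\big)_+$ | $\kappa\ge\frac{1+2s}{2+2s}$ |
| hereditary and Bayes, with bounded shrinkage | $e_S=e_I\wedge\frac{4s}{1+2s}(1-\kappa)_+$ | $\kappa\ge1\wedge(s+\frac12)$ |
| Bayes, with an independent or levelwise exchangeable prior | $e_I=\frac{2s}{1+2s}\big(1-\frac{2}{1+2s}\kappa\big)_+$ | $\kappa\ge s+\frac12$ |

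The upper bound in the first line is due to [Autin et al., 2004]. The second line is our main result. Its lower bound allows any prior, with any dependence between the coefficients and any dependence on $\epsilon$.

The obstruction is that a posterior mean is a gradient. Suppose that a large coefficient switches on the estimation of its ancestors. Then the ancestors must act on the estimate of that coefficient in return. For a shrinkage rule, this forces a bias on the large coefficient when the ancestors are absent. We quantify this by integrating the bias along a closed polygon in the parameter space.

The gradient property is classical; see [Brown, 1971] for posterior means and [Moreau, 1965] for convex penalties. The closest earlier use of it that we know is in [Gribonval and Nikolova, 2020], who show that certain shrinkage maps with overlapping neighbourhoods do not come from any penalty. Here it yields sharp risk bounds for a whole class of rules.

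The maxisets of tree rules were studied further by [Autin, 2008] and [Autin et al., 2011], and those of model selection by [Autin et al., 2010]. Tree priors on wavelet coefficients appear in [Crouse et al., 1998]. Their posteriors are analysed under Hölder conditions by [Castillo and Ročková, 2021] and [Ročková and Rousseau, 2021]. Coordinatewise rules are known to lose logarithms in adaptation problems ([Cai, 2008]; see also [Hoffmann et al., 2015]), whereas our lower bounds hold even when $s$ is known. As far as we know, none of these works decides whether a hereditary Bayes rule can be ideal.

Section 2 defines the rules and the spaces. The lower bounds are proved in section 3 and the priors are constructed in section 4. Section 5 gives the consequences for maxisets.

## 2 Model, rules and spaces

### 2.1 Model

We observe the Haar coefficients of $f\in\mathbb L_2([0,1])$ in white noise:
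$$y_I=\beta_I+\epsilon Z_I,\qquad Z_I\ \text{i.i.d. }\mathcal N(0,1).$$
Here $I$ runs over the dyadic intervals of $[0,1)$, and there is one more coordinate for the scaling function. An interval of length $2^{-j}$ has level $j$. The laws of $y$ under different functions $f$ are equivalent, so "almost every $y$" is unambiguous. We write $R_\epsilon(f)=\mathbb E_f\|\hat f_\epsilon-f\|_2^2$.

For $\nu>0$, put $L(\nu)=1\vee\log(1/\nu)$ and $\mathcal D_\nu=\{I:|I|>\nu^2\}$. For $I\in\mathcal D_\nu$, put
$$\bar\beta_I(\nu)=\max\{|\beta_{I'}|:\ I'\subset I,\ I'\in\mathcal D_\nu\},$$
where $I'=I$ is allowed, and define $\bar y_I(\nu)$ in the same way. We fix $m>0$ and set
$$\lambda=mt_\epsilon,\qquad r=\frac2{1+2s},\qquad\kappa_s=\frac{2}{2+r}=\frac{1+2s}{2+2s}.$$
The reference rate is then of order $\lambda^{2-r}$, and the exponents of the introduction are
$$e_B=\Big(1-\frac r2\Big)\Big(1-\frac\kappa{\kappa_s}\Big)_+,\qquad e_I=\Big(1-\frac r2\Big)(1-\kappa r)_+,\qquad e_S=e_I\wedge(2-r)(1-\kappa)_+ .$$
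All statements concern small $\epsilon$. The constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ may depend on the fixed parameters, but not on $\epsilon$ or $f$.

### 2.2 Classes of estimators

A *shrinkage rule* has coefficients $\hat\beta_I=\gamma_Iy_I$, where $\gamma_I\in[0,1]$ may depend on all the data. The next definition restates Definition 4 and condition (7) of [Autin et al., 2004].

**Definition 1.** *A shrinkage rule is **hereditary** if there is a constant $a<1$ such that, for all $I\in\mathcal D_\lambda$,*
$$\bar y_I(\lambda)\le\lambda\ \Longrightarrow\ \gamma_I\le a .$$
*It has **bounded shrinkage** if there is a constant $K$ such that $|y_I-\hat\beta_I|\le Kt_\epsilon(1+|y_I|)$ for all $I\in\mathcal D_\lambda$.*

**Definition 2.** *A **Bayes rule** is the posterior mean, or the coordinatewise (lower) posterior median, for some priors $\Pi_\epsilon$ on $\mathbb L_2([0,1])$.*

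**Definition 3.** *A rule is **reciprocal** if, for every finite set $S$ of indices and almost every value of the observations outside $S$, the map $y_S\mapsto\hat\beta_S$ is almost everywhere the gradient of a convex function $F:\mathbb R^S\to\mathbb R$.*

Posterior means are reciprocal. Indeed, let $\pi$ be the conditional law of $\beta_S$ given the observations outside $S$. The posterior law of $\beta_S$ is proportional to
$$\exp\big(\epsilon^{-2}\langle y_S,\xi\rangle-\tfrac12\epsilon^{-2}|\xi|^2\big)\,\pi(d\xi),\tag{1}$$
and we may take for $F$ the logarithm of the total mass of (1), multiplied by $\epsilon^2$.

A rule that minimizes $\frac12|y-\xi|^2+\mathrm{pen}(\xi)$ on finitely many coordinates, and vanishes on the others, is reciprocal for any penalty. It is a subgradient of the convex function $y\mapsto\max_\xi\{\langle y,\xi\rangle-\frac12|\xi|^2-\mathrm{pen}(\xi)\}$. This covers model selection and posterior modes.

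**Remark:** An admissible estimator of a finite-dimensional Gaussian mean under quadratic loss is almost everywhere a generalized Bayes estimator [Brown, 1971]. It is therefore reciprocal as well. $\diamond$

### 2.3 Functional spaces

**Definition 4.** *For $\kappa\ge0$ and $M>0$, let $\Theta_\kappa(M)$ be the set of $f$ such that $\|f\|_2\le M$ and, for all $\nu>0$,*
$$\sum_{|I|\le\nu^2}\beta_I^2\le M^2\nu^{2-r},\tag{2}$$
$$Q_f(\nu):=\nu^{r-2}\sum_{I\in\mathcal D_\nu}(\beta_I^2\wedge\nu^2)\,\mathbf 1\big\{\bar\beta_I(\nu)\le\tfrac\nu2L(\nu)^\kappa\big\}\le M^2.\tag{3}$$
*We set $\mathcal W_\kappa=\bigcup_M\Theta_\kappa(M)$.*

Condition (2) describes $\mathcal B^{s/(1+2s)}_{2,\infty}$. For $\kappa=0$, condition (3) is the definition of $W^T_r$, so $\mathcal W_0$ is the ideal maxiset of limited hereditary rules. For general $\kappa$, a coefficient escapes the weak Besov condition only if some coefficient at or below it exceeds the current scale by the logarithmic factor $L(\nu)^\kappa$.

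The spaces $\mathcal W_\kappa$ decrease with $\kappa$. They all contain $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r$, because $W_r$ is characterized by $\sup_\nu\nu^{r-2}\sum_I\beta_I^2\wedge\nu^2<\infty$.

In the following lemma $\lambda$ is arbitrary. Part (b) is essentially Proposition 3 of [Autin et al., 2004].

**Lemma 1.** *Let $f\in\Theta_\kappa(M)$ and $0<\lambda\le\nu$. Then*

*(a) $\sum_{I\in\mathcal D_\lambda}(\beta_I^2\wedge\nu^2)\,\mathbf 1\{\bar\beta_I(\lambda)\le\frac\nu2L(\nu)^\kappa\}\le2M^2\nu^{2-r}$;*

*(b) $\#\{I\in\mathcal D_\lambda:\bar\beta_I(\lambda)>\nu/2\}\lesssim L(\lambda)\,\nu^{-r}$;*

*(c) $\sum_{I\in\mathcal D_\lambda}\beta_I^2\wedge\lambda^2\lesssim\lambda^{2-r}L(\lambda)^{e_I}$.*

**Proof:** (a) Use (2) for the intervals with $|I|\le\nu^2$. For the others, use (3) and $\bar\beta_I(\nu)\le\bar\beta_I(\lambda)$.

(b) Consider the minimal intervals among those $I\in\mathcal D_\lambda$ with $|\beta_I|>\nu/2$. They satisfy $\bar\beta_I(\lambda)=|\beta_I|$. Apply (a) with $\nu'=2^i\nu$, $i\ge1$. At most $32M^2\nu'^{-r}$ of these intervals have $\nu'/4<|\beta_I|\le\nu'/2$, so there are $O(\nu^{-r})$ of them in all. Every interval counted in (b) contains one of them, and $\mathcal D_\lambda$ has at most $4L(\lambda)$ levels.

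(c) Take $\nu=\lambda L(\lambda)^{(1-\kappa r)_+/2}$, so that $L(\nu)\asymp L(\lambda)$. By (a) and (b), the sum is at most
$$2M^2\nu^{2-r}+C\lambda^2L(\lambda)\big(\nu L(\nu)^\kappa\big)^{-r}\lesssim\lambda^{2-r}L(\lambda)^{e_I}.\qquad\square$$

By (c) and (2), $\mathcal W_\kappa=\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r$ for all $\kappa\ge1/r$.

## 3 Lower bounds for classes of Bayes rules

**Theorem 1.** *Let $s,m,M>0$ and $\kappa\ge0$. Consider a rule $\hat f_\epsilon$ and an exponent $e$ in one of the following cases.*

1. *The rule is arbitrary, and $e=0$.*
2. *The rule is a Bayes rule for priors that have independent coefficients, or that are invariant under permutations within each level, and $e=e_I$.*
3. *The rule is hereditary, it is a Bayes rule or a reciprocal rule, and $e=e_B$.*
4. *The rule is as in case 3 and has bounded shrinkage, and $e=e_S$.*

*Then*
$$\liminf_{\epsilon\to0}\ \sup_{f\in\Theta_\kappa(M)}\frac{R_\epsilon(f)}{\lambda^{2-r}L^e}>0 .$$
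*Moreover, there is a single $f\in\Theta_\kappa(M)$ such that $\limsup_{\epsilon\to0}R_\epsilon(f)/(\lambda^{2-r}L^e)>0$.*

We prove the first assertion in this section. The second is deduced from the same estimates in the Appendix.

### 3.1 Test functions

Let $u=u_\epsilon\ge1$ be bounded by a fixed power of $L$. Put $\delta=\frac{m^2}{16}\wedge\frac{2-r}2$ and
$$b=u\lambda,\qquad h=\frac\lambda4,\qquad d=\lfloor\delta L\rfloor,\qquad N=\Big\lfloor\frac{M^2}2b^{-r}\Big\rfloor,\qquad n=\Big\lfloor\frac{M^2}2\,\frac{(bL^{-\kappa})^{2-r}}{L\lambda^2}\Big\rfloor .$$
Define $j_1$ by $2^{j_1}\le b^{-2}<2^{j_1+1}$, and let $j_0=j_1-d$. As $\epsilon\to0$, the integers $n$, $N$ and $j_0$ tend to infinity, and $2^{j_0}\ge\frac12b^{-2}\epsilon^\delta\ge N$. We also have $n\le N$ whenever $u^2\le L^{1+\kappa(2-r)}$.

Fix $N$ intervals of level $j_0$. In each of them choose a *branch*, that is, a chain of nested intervals of levels $j_0,\dots,j_1$. The last interval is the *tip* of the branch, and the other $d$ intervals form its *stem*. A *test function* is a function $\theta$ whose coefficients, for some choice of branches, satisfy the following conditions.

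- They lie in $[0,b]$ on the tips, lie in $[0,h]$ on the stems, and vanish elsewhere.
- At most $n$ stems are *loaded*, meaning that they carry a non-zero coefficient.
- The tip of each loaded stem has coefficient $b$.
- If $u<L^\kappa$, no stem is loaded.

**Lemma 2.** *For small $\epsilon$, every test function belongs to $\Theta_\kappa(M)$ and satisfies $\|\theta\|_2^2\le M^2b^{2-r}$.*

**Proof:** The tips have energy at most $\frac{M^2}2b^{2-r}$, and the stems at most $\frac{M^2}2(bL^{-\kappa})^{2-r}$. The sum in (2) vanishes unless $\nu\ge b$. This proves (2) and the bound on the norm.

Since $b^2\wedge\nu^2\le b^r\nu^{2-r}$, the tips contribute at most $M^2/2$ to $Q_\theta(\nu)$. It remains to show that a loaded stem contributes only if $\nu\ge bL^{-\kappa}$. This is clear if $\nu\ge b$. If $\nu<b$, its tip belongs to $\mathcal D_\nu$, so a contribution requires $b\le\frac\nu2L(\nu)^\kappa$. For $\nu<\epsilon$ the right side is at most $\epsilon L^\kappa<b$. Hence $\nu\ge\epsilon$, so $L(\nu)\le L$ and $\nu\ge bL^{-\kappa}$. $\square$

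Let $f_0$ be a function with finitely many non-zero coefficients, and take $\epsilon$ so small that these all have level less than $j_0$. Set
$$\rho=\sup\{R_\epsilon(f_0+\theta):\ \theta\text{ a test function}\}.$$
In each case of Theorem 1 we shall choose $u$ so that, for small $\epsilon$,
$$\rho\ge c\,\lambda^{2-r}L^e,\qquad\text{with $c>0$ independent of $f_0$.}\tag{4}$$
The first assertion of the theorem is the case $f_0=0$.

### 3.2 Arbitrary rules, and priors that ignore the tree

We use a standard consequence of Fano's inequality. Suppose that one coordinate, chosen uniformly among $p\ge16$, has value $\mu$ and the others vanish, where $\mu^2\le\frac12\epsilon^2\log p$. The mutual information between its position and the data is at most $\mu^2/(2\epsilon^2)\le\frac14\log p$. So every guess of the position is wrong with probability at least $\frac12$, and every estimator has average squared error at least $\mu^2/4$ on these coordinates.

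Take $\mu=h\wedge\frac\epsilon2\sqrt{d\log2}$. Then $\mu\asymp\lambda$, and the bound applies whenever $p\ge2^{d/2}$.

**Proof of (4) in case 1:** Take $u=1$. Choose the $N$ branches independently and uniformly, give every tip the value $\mu$, and load no stem. The average risk is at least $N\mu^2/4\asymp\lambda^{2-r}$. $\square$

This also settles the other cases when their exponent is zero. From now on we assume $e>0$.

**Proof of (4) in case 2:** Here $\kappa r<1$. Take $u^2=L^{1+\kappa(2-r)}$, so that $u\ge L^\kappa$. Choose $n$ branches independently and uniformly, one in each of $n$ of the fixed intervals. Give their tips the value $b$ and their stems the value $\mu$. Call $P$ the law of this random test function. Let $P'$ be the law obtained when, in each of these $n$ intervals, the positions at the different levels are drawn independently instead of being nested.

The average of $R_\epsilon(f_0+\theta)$ is the same under $P$ and $P'$. For an independent prior, the risk is a sum of functions of single coefficients, and $P$ and $P'$ have the same one-dimensional marginals. For an exchangeable prior, the rule is equivariant, so the risk is constant on the support of $P'$, which contains that of $P$.

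Under $P'$, the Fano bound applies separately in each of the $n$ intervals and at each level $j$ with $j_0+d/2\le j<j_1$. Therefore
$$\rho\gtrsim nd\mu^2\asymp\lambda^{2-r}(uL^{-\kappa})^{2-r}=\lambda^{2-r}L^{e_I}.\qquad\square$$

### 3.3 Hereditary rules

Cases 3 and 4 follow from two propositions. The first attaches to the rule a vector field with no circulation. For a reciprocal rule, this field is minus the bias.

Fix the $N$ branches and let $S$ be the set of all their intervals. We identify $\theta\in\mathbb R^S$ with the function that has these coefficients.

**Proposition 1.** *In case 3 of Theorem 1 and for small $\epsilon$, there is a vector field $B:\mathbb R^S\to\mathbb R^S$ whose integral along every closed polygon is zero, and which has the following properties.*

*(a) If $\theta_I\ge0$, then $B_I(\theta)\ge-3\epsilon$.*

*(b) If $0\le\theta_{I'}\le h$ for all $I'\subset I$, then $B_I(\theta)\ge\frac{1-a}2\theta_I-3\epsilon$.*

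*(c) If $\theta$ is a test function and $A\subset S$, then $\big|\sum_{I\in A}B_I(\theta)\big|\le2\sqrt{\rho\,\#A}+\epsilon\,\#A$.*

*(d) In case 4, if $0\le\theta_I\le b$ and $I\in\mathcal D_\lambda$, then $B_I(\theta)\le2(K+1)t_\epsilon$.*

**Proof:** If the rule is reciprocal, let $g=\hat\beta$ and $\sigma=0$. If it is a posterior median, let $g$ be the posterior mean for the same prior, and let $\sigma=\epsilon$. In both cases $g$ is reciprocal. We claim that, almost everywhere,
$$\hat\beta_I(y-\sigma\mathbf 1_I)-\sigma\ \le\ g_I(y)\ \le\ \hat\beta_I(y+\sigma\mathbf 1_I)+\sigma,\tag{5}$$
where $\mathbf 1_I$ is the coordinate vector of index $I$.

Only the median needs an argument. By (1), replacing $y$ by $y+\epsilon\mathbf 1_I$ tilts the posterior by $e^{\xi_I/\epsilon}$. Let $z$ be the median of $\xi_I$ after tilting. Then
$$\int e^{\xi_I/\epsilon}\,\Pi(d\xi|y)\le2\int_{\{\xi_I\le z\}}e^{\xi_I/\epsilon}\,\Pi(d\xi|y)\le2e^{z/\epsilon}.$$
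Jensen's inequality gives $g_I(y)\le z+\epsilon\log2$. The lower bound is symmetric, and (5) follows. In particular $|g_I|\le|y_I|+2\epsilon$.

Define $B_I(\theta)=\theta_I-\mathbb E_{f_0+\theta}\,g_I$. Fix a closed polygon. For a fixed noise $Z$, the observations outside $S$ do not change as $\theta$ moves along it. By Fubini's theorem, for almost every $Z$ we have $g_S=\nabla F(\theta+\epsilon Z_S)$ at almost every point of the polygon. Since $F$ is locally Lipschitz, the integral of $g_S$ along the polygon vanishes. So does the integral of the field $\theta\mapsto\theta$. Taking expectations shows that the integral of $B$ is zero.

(a) By (5) and the shrinkage property, $g_I\le\theta_I+\epsilon|Z_I|+2\epsilon$.

(b) The interval $I$ contains at most $4u^22^d$ intervals of $\mathcal D_\lambda$. Let $E$ be the event that $\epsilon|Z_{I'}|\le\lambda/2$ for all of them. For small $\epsilon$,
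$$\mathbb P(E^c)\le4u^2\epsilon^{m^2/8-\delta}\le\tfrac{1-a}2 .$$
On $E$, the hereditary condition applies at $I$ to the data $y+\sigma\mathbf 1_I$, because $h+\lambda/2+\epsilon\le\lambda$. Hence
$$g_I\le a\theta_I+\theta_I\mathbf 1_{E^c}+\epsilon|Z_I|+2\epsilon,$$
and (b) follows on taking expectations.

(c) A shift of $y_I$ by $\pm\epsilon$ has likelihood ratio $e^{\pm Z_I-1/2}$, whose second moment is less than $4$. By (5) and the Cauchy–Schwarz inequality,
$$|B_I(\theta)|\le2\big(\mathbb E_{f_0+\theta}(\hat\beta_I-\theta_I)^2\big)^{1/2}+\epsilon.$$
Sum over $A$ and use the Cauchy–Schwarz inequality again.

(d) By (5), $g_I\ge y_I-2\epsilon-Kt_\epsilon(1+|y_I|+\epsilon)$. Take expectations and use $b+2\epsilon\le1$. $\square$

**Proposition 2.** *Suppose that $u\to\infty$, $L^\kappa\le u\le L$ and $u^2\le L^{1+\kappa(2-r)}$. In case 3 of Theorem 1, for small $\epsilon$,*
$$\rho\gtrsim\lambda^{2-r}\min\big\{(uL^{-\kappa})^{2-r},\ L^2u^{-2-r}\big\}.\tag{6}$$
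*In case 4 there is a constant $c_1>0$ such that, if also $u\le c_1L$,*
$$\rho\gtrsim\lambda^{2-r}(uL^{-\kappa})^{2-r}.\tag{7}$$

**Proof:** Put $\eta=1-a$ and
$$V=ndh^2\asymp\lambda^{2-r}(uL^{-\kappa})^{2-r}.$$
If $\rho>(\eta/32)^2V$, both conclusions hold. So assume that $\rho\le(\eta/32)^2V$.

Form $G=\lfloor N/n\rfloor$ disjoint groups of $n$ branches. Then $Gn\ge N/2$. Let $\theta^k$ be equal to $b$ on the tips of the first $k$ groups and to $0$ elsewhere. We go from $\theta^{k-1}$ to $\theta^k$ along three segments.

1. Raise the stems of group $k$ from $0$ to $h$. Their tips are still zero, so (b) applies. The integral of $B$ is at least $\eta V/4-3\epsilon ndh$.
2. Raise the tips of group $k$ from $0$ to $b$. By (a), the integral is at least $-3\epsilon nb$.
3. Lower the stems of group $k$ back to $0$. Every point of this segment is a test function. By (c), the integral is at least $-2\sqrt{\rho V}-\epsilon ndh$.

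We have $\epsilon ndh/V=\epsilon/h\to0$. We also have $\epsilon nb/V\lesssim\epsilon/\lambda\to0$, because $u\le L$. Finally $2\sqrt{\rho V}\le\eta V/16$. So, for small $\epsilon$, the three integrals add up to at least $\eta V/8$.

Do this for $k=1,\dots,G$, and close the polygon by the straight segment from $\theta^G$ to $0$. This last segment consists of test functions. The total integral is zero, so (c) gives
$$\frac{\eta GV}8\le b\big(2\sqrt{\rho Gn}+\epsilon Gn\big).$$
The term $\epsilon bGn$ is at most $\eta GV/16$ for small $\epsilon$. Therefore
$$\rho\ge\Big(\frac\eta{32}\Big)^2\frac{Gn\,d^2h^4}{b^2}\asymp\lambda^{2-r}L^2u^{-2-r},$$
which proves (6).

In case 4, close the polygon after the first group and use (d) on the last segment. We obtain $\eta ndh^2/8\le2(K+1)t_\epsilon nb$, that is, $u\ge cL$. If $u\le c_1L$ with $c_1<c$, this is impossible. So $\rho>(\eta/32)^2V$, which is (7). $\square$

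**Proof of (4) in cases 3 and 4:** In case 3 we have $\kappa<\kappa_s$. Take $u=L^{1/2+\kappa(2-r)/4}$. It lies between $L^\kappa$ and $L^{\kappa_s}$, it satisfies the assumptions of Proposition 2, and both terms of the minimum in (6) equal $L^{e_B}$.

In case 4 we have $\kappa<1\wedge1/r$. Take $u=c_1L\wedge L^{(1+\kappa(2-r))/2}$, with $c_1\le1$. Then (7) gives the exponent $e_S$. $\square$

**Remark:** A function of $\Theta_\kappa(M)$ can have many more tips than loaded stems. The rule does not know which stems will be loaded, so every group of tips has to carry the bias. The polygon adds up these costs. With a single group, the argument would only exclude $\kappa<1/2$. $\diamond$

## 4 Gaussian priors attaining the bounds

In this section $m\ge4\sqrt3$. Put $q=m^2/2+9$ and $A^2=12q+84$. The set $\mathcal D_\lambda$ has fewer than $\lfloor\epsilon^{-2}\rfloor$ elements, and it has $J\le3L$ levels. Under the priors below, the scaling coefficient is an independent $\mathcal N(0,1)$ variable and the coefficients of the intervals outside $\mathcal D_\lambda$ are zero. The resulting rules are therefore limited in the sense of [Autin et al., 2004].

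### 4.1 A prior with a tree and moderate variances

The lower bound shows that isolated large coefficients have to be shrunk by a definite amount. We achieve this with Gaussian components of moderate variance. A sufficiently large coefficient then has a much higher likelihood under a large variance, and we make the large variance available only on a tree.

Let $\chi:[0,2]\to[\frac12,1]$ be non-increasing and Lipschitz. To each *label* $i\in\{1,\dots,\lfloor\epsilon^{-2}\rfloor\}$ attach the variance
$$\tau_i^2=\epsilon^2L^{2\chi((\log i)/L)-1}\in[\epsilon^2,\epsilon^2L].$$
A *configuration* gives each $I\in\mathcal D_\lambda$ a state, which is $0$, $\star$ or a label, subject to two conditions:

- every ancestor of an interval in state $\star$ is in state $\star$;
- no label is used twice.

Set $v_I=0$, $1$ or $\tau_i^2$ according to whether the state of $I$ is $0$, $\star$ or $i$.

Under the prior $\Pi^\chi_\epsilon$, a configuration is drawn with probability proportional to $\epsilon^{q\,\#\{I:\,v_I>0\}}$. Given the configuration, the coefficients are independent with laws $\mathcal N(0,v_I)$. The labels make the prior adaptive. Up to logarithms, a function of smoothness $s$ needs at most $\epsilon^{-r}$ of them, so $\chi(r)$ governs its risk bound.

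**Theorem 2.** *Let $m\ge4\sqrt3$. For small $\epsilon$, the posterior mean and the posterior median for $\Pi_\epsilon^\chi$ are hereditary shrinkage rules. For all $s,M>0$ and $\kappa\ge0$, both satisfy*
$$\sup_{f\in\Theta_\kappa(M)}R_\epsilon(f)\lesssim\lambda^{2-r}\Big(1+L^{(2-r)(\chi(r)-\kappa)}+L^{2-(2+r)\chi(r)}\Big).\tag{8}$$
*If $\chi\equiv1$, they have bounded shrinkage.*

Put $x_I=\epsilon^2/(\epsilon^2+v_I)$. Given $y$ and the configuration, the coefficient $\xi_I$ has law
$$\mathcal N\big((1-x_I)y_I,\ (1-x_I)\epsilon^2\big).\tag{9}$$
The theorem rests on the following description of the posterior on configurations. Its proof compares a configuration with a pruned or extended one, as is done for trees in [Castillo and Ročková, 2021] and [Ročková and Rousseau, 2021].

**Proposition 3.** *For small $\epsilon$ and every $y$, each of the following properties fails with posterior probability at most $\epsilon^4$.*

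*(P1) $v_I=0$ for every $I$ with $\bar y_I(\lambda)\le\lambda$.*

*(P2) $x_Iy_I^2\le A^2L^2\epsilon^2$ for every $I$ not in state $\star$.*

*(P3) $x_Iy_I^2\le A^2t_\epsilon^2+y_I^2\epsilon^2/\tau_i^2$ for every $I$ not in state $\star$ and every unused label $i$.*

**Proof:** The posterior weight of a configuration is proportional to
$$\prod_{I\in\mathcal D_\lambda}\omega(v_I)\exp\Big(-\frac{x_Iy_I^2}{2\epsilon^2}\Big),$$
where $\omega(0)=1$ and $\omega(v)=\epsilon^q(1+v/\epsilon^2)^{-1/2}\in[\epsilon^{q+2},\epsilon^q]$ for $0<v\le1$. Each interval has at most $\epsilon^{-3}$ possible states.

Suppose that a map from an event into the set of configurations is at most $k$-to-one and multiplies every weight by at least $w$. Then the event has posterior probability at most $k/w$. We exhibit such a map for each property.

If (P1) fails at $I$, some interval $I'\subset I$ with $v_{I'}>0$ can be reset to state $0$. Take $I'=I$ if $I$ has a label, and otherwise take a minimal interval in state $\star$ inside $I$. Since $|y_{I'}|\le\lambda$, we have $w=\epsilon^{m^2/2-q}=\epsilon^{-9}$. A preimage is determined by $I'$ and its former state, so $k\le\epsilon^{-5}$.

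If (P2) fails at $I$, put $I$ and all its ancestors in state $\star$. No exponential factor decreases, and $x_I$ is at least halved. So we may take $w=\epsilon^{(q+2)J}e^{A^2L^2/4}$ and $k\le\epsilon^{-2-3J}$. This gives
$$k/w\le\exp\big((3q+17-A^2/4)L^2\big)\le\epsilon^4.$$

If (P3) fails for $I$ and $i$, give $I$ the label $i$. Then $w=\epsilon^{q+2-A^2/2}\ge\epsilon^{-9}$ and $k\le\epsilon^{-5}$. $\square$

We call a configuration *good* if it satisfies (P1)–(P3).

**Proof of Theorem 2:** By (9), the posterior law of $\xi_I$ is a mixture of symmetric laws centred between $0$ and $y_I$. So both rules are shrinkage rules. If $\bar y_I(\lambda)\le\lambda$, then by (P1) the median is zero and the mean has $\gamma_I\le\epsilon^4$. So both rules are hereditary.

For either rule and any real $z$,
$$(\hat\beta_I-z)^2\le2\,\mathbb E\big[(\xi_I-z)^2\,\big|\,y\big].\tag{10}$$
Given $y$ and the configuration, the second moment of $\xi_I-\beta_I$ is at most
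$$2x_I^2\beta_I^2+\epsilon^2(1+2Z_I^2)\mathbf 1\{v_I>0\}.\tag{11}$$
It is therefore enough to bound the expectation of the sum of (11) over $\mathcal D_\lambda$. The scaling coefficient adds $O(\epsilon^2)$ to the risk, and by (2) the remaining intervals add at most $M^2\lambda^{2-r}$.

*Negligible events.* The sum of (11) is at most
$$U=2M^2+\epsilon^2\sum_{I\in\mathcal D_\lambda}(1+2Z_I^2),$$
and $\mathbb EU^2\lesssim1$. The event $\Omega=\{\max_{I\in\mathcal D_\lambda}\epsilon|Z_I|\le\lambda/2\}$ satisfies $\mathbb P(\Omega^c)\le\epsilon^{m^2/8-2}\le\epsilon^4$. Hence $\Omega^c$ and the configurations that are not good contribute $O(\epsilon^2)$. From now on we work on $\Omega$ with a good configuration.

*The variance terms.* By (P1), every interval with $v_I>0$ belongs to the deterministic set
$$H=\{I\in\mathcal D_\lambda:\bar\beta_I(\lambda)>\lambda/2\}.$$
Lemma 1(b) gives $\#H\lesssim L\lambda^{-r}$. So the second terms in (11) contribute at most $3\epsilon^2\#H\lesssim\lambda^{2-r}$.

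*The bias terms.* The intervals in state $\star$ contribute at most $2\epsilon^4M^2$. Put $u=L^{\chi(r)}$. If $i$ differs from $\epsilon^{-r}$ by at most a fixed power of $L$, then $(\log i)/L=r+O((\log L)/L)$. Since $\chi$ is Lipschitz, such labels satisfy
$$\tau_i^2\asymp\epsilon^2u^2/L.\tag{12}$$
Some label $i\le\#H+1$ is unused. The variances are non-increasing in $i$, so (12) shows that this label has $\epsilon^2/\tau_i^2\lesssim L/u^2$.

Let $I$ not be in state $\star$. If $|\beta_I|>\lambda$, then $|y_I|\ge|\beta_I|/2$, and (P3) gives $x_I\lesssim\lambda^2/\beta_I^2+L/u^2$. If $|\beta_I|\le\lambda$, we simply use $x_I\le1$. In both cases,
$$x_I^2\beta_I^2\lesssim\beta_I^2\wedge\lambda^2+L^2u^{-4}\beta_I^2 .\tag{13}$$
In the same way, (P2) gives
$$x_I^2\beta_I^2\lesssim L\lambda^2.\tag{14}$$

Let $i_0=\lceil\lambda^{-r}L^{-2}\rceil$. Call $I$ *exceptional* if some $I'\subset I$ has a label smaller than $i_0$. There are at most $Ji_0\lesssim\lambda^{-r}/L$ exceptional intervals. By (14), those not in state $\star$ contribute $O(\lambda^{2-r})$.

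Suppose that $I$ is neither exceptional nor in state $\star$. Then no $I'\subset I$ is in state $\star$, and each of them has $v_{I'}\le\tau_{i_0}^2$. By (P2) and (12),
$$y_{I'}^2\le2A^2L^2\tau_{i_0}^2\lesssim u^2\lambda^2,$$
so $\bar\beta_I(\lambda)\le C_0u\lambda$ for a constant $C_0\ge1$.

It remains to sum (13) over the intervals with $\bar\beta_I(\lambda)\le C_0u\lambda$. For the first term, apply Lemma 1(a) with $\nu=2^{\kappa+1}C_0\lambda(1\vee uL^{-\kappa})$, noting that $L(\nu)\ge L/2$ for small $\epsilon$. For the second term, apply it with $\nu=2C_0u\lambda$. The total is at most a constant times
$$\lambda^{2-r}(1\vee uL^{-\kappa})^{2-r}+L^2u^{-4}(u\lambda)^{2-r},$$
which proves (8).

*Bounded shrinkage.* Let $\chi\equiv1$, so that $\tau_i^2=\epsilon^2L$ for all $i$, and let $y$ be arbitrary. Some label is always unused. In a good configuration, (P3) and then (P2) give
$$x_I^2y_I^2\le A^2t_\epsilon^2+x_Iy_I^2/L\le2A^2t_\epsilon^2$$
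for $I$ not in state $\star$. In state $\star$ we have $x_I\le\epsilon^2$. Hence
$$\mathbb E\big[(\xi_I-y_I)^2\,\big|\,y\big]\le\epsilon^2+2A^2t_\epsilon^2+4\epsilon^4y_I^2,$$
and (10) with $z=y_I$ completes the proof. $\square$

### 4.2 An independent prior

Let $\Pi^0_\epsilon$ make the coefficients of $\mathcal D_\lambda$ independent, with common law proportional to $\delta_0+\epsilon^q\mathcal N(0,1)$. This is a large variance Gaussian prior of the kind introduced in [Autin et al., 2004].

**Proposition 4.** *Let $m\ge4\sqrt3$. For small $\epsilon$, the posterior mean and median for $\Pi_\epsilon^0$ are hereditary shrinkage rules with bounded shrinkage. Both satisfy $\sup_{\Theta_\kappa(M)}R_\epsilon\lesssim\lambda^{2-r}L^{e_I}$.*

**Proof:** The posterior weights are those of Proposition 3, with $v_I\in\{0,1\}$ unconstrained. The odds of $v_I=1$ are at most $\epsilon^9$ if $|y_I|\le\lambda$. They are at least $\epsilon^{q+2-A^2/4}\ge\epsilon^{-9}$ if $|y_I|>At_\epsilon$. So, with posterior probability at least $1-\epsilon^7$, we have $v_I=0$ whenever $|y_I|\le\lambda$, and $v_I=1$ whenever $|y_I|>At_\epsilon$.

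With (9) and (10), this gives the shrinkage property, heredity and bounded shrinkage. The negligible events and the variance terms are treated as in Theorem 2. On $\Omega$, the bias terms satisfy $x_I^2\beta_I^2\lesssim\beta_I^2\wedge\lambda^2+\epsilon^4\beta_I^2$. We conclude by Lemma 1(c). $\square$

## 5 Consequences for maxisets

In this section $m\ge4\sqrt3$.

### 5.1 What does it cost to be a Bayes rule?

**Corollary 1.** *For all $s,M>0$ and $\kappa\ge0$, the four exponents in the table of the introduction are exact on $\Theta_\kappa(M)$. The exponent $e_B$ is attained by a prior that depends on $\kappa$ but not on $s$ or $M$.*

**Proof:** The lower bounds are Theorem 1. The hard tree rule attains $e=0$ on $\Theta_0(M)\supset\Theta_\kappa(M)$, by Theorem 7 of [Autin et al., 2004]. Proposition 4 gives $e_I$. The better of Proposition 4 and of Theorem 2 with $\chi\equiv1$ gives $e_S$. For $e_B$, apply Theorem 2 with
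$$\chi(x)=\frac12+\frac{2-x}4\Big(\kappa\wedge\frac2{2+x}\Big).$$
If $\kappa\le\kappa_s$, both exponents of $L$ in (8) equal $e_B$. If $\kappa>\kappa_s$, both are at most zero. $\square$

At $\kappa=0$ we have $e_B=e_S=e_I=2s/(1+2s)$. Hard thresholding at $\lambda$ on $\mathcal D_\lambda$ has this same exponent. Indeed, it is hereditary and reciprocal, and on $\Omega$ its loss on $\mathcal D_\lambda$ is at most a constant times the sum in Lemma 1(c). Thus, in the worst case over a ball of the ideal hereditary maxiset, no hereditary Bayes rule has a better rate than hard thresholding.

### 5.2 When does the maxiset contain $\mathcal W_\kappa$?

**Corollary 2.** *Let $s>0$, and consider maxisets at the rate $t_\epsilon^{4s/(1+2s)}$.*

1. *There is a hereditary Bayes rule whose maxiset contains $\mathcal W_\kappa$ if and only if $\kappa\ge\frac{1+2s}{2+2s}$. The same holds for hereditary reciprocal rules. In particular, no such rule has the ideal maxiset $\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r^T$.*
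2. *For $\chi(x)=2/(2+x)$, the maxisets of the posterior mean and median for $\Pi^\chi_\epsilon$ contain $\mathcal W_{\kappa_s}$, simultaneously for all $s$.*
3. *The spaces $\mathcal W_\kappa$ decrease strictly for $0\le\kappa\le1/r$. Hence*
$$\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_r\ \subsetneq\ \mathcal W_{\kappa_s}\ \subsetneq\ \mathcal B^{s/(1+2s)}_{2,\infty}\cap W^T_r .$$

**Proof:** Part 2 is (8) with $\kappa=\chi(r)=\kappa_s$. It also gives the sufficiency in part 1. If $\kappa<\kappa_s$, then $e_B>0$, and Theorem 1 provides a function of $\mathcal W_\kappa$ outside the maxiset.

For part 3, let $\kappa<\kappa'\le1/r$ and consider the posterior mean for $\Pi_\epsilon^0$. By Proposition 4, its risk is $O(\lambda^{2-r}L^{e_I(\kappa')})$ at every point of $\mathcal W_{\kappa'}$. By case 2 of Theorem 1, this fails at some point of $\mathcal W_\kappa$, since $e_I(\kappa)>e_I(\kappa')$. Finally, $0<\kappa_s<1/r$. $\square$

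The prior of part 2 thus has a strictly larger maxiset than the heavy-tailed and large variance priors of [Autin et al., 2004]. We have not identified its maxiset exactly. What we have shown is that no hereditary Bayes rule covers more of the scale $(\mathcal W_\kappa)$.

**Remark:** The strictness of the inclusion between the two outer spaces in part 3 was recorded as an open question in section 6.1 of [Autin, 2008]. Part 3 gives it for the Haar basis and the maximal level used here. $\diamond$

**Remark:** The loss in case 3 of Theorem 1 comes from combining heredity with reciprocity. The hard tree rule shows that heredity alone costs nothing. For reciprocity alone, take least squares over the subtrees $T$ of $\mathcal D_\lambda$, with penalty $C\epsilon^2\#T$ and $C$ large, in the spirit of [Donoho, 1997]. There are at most $4^D$ trees with $D$ nodes. So Theorem 4.2 of [Massart, 2007] bounds the risk by a constant times
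$$\min_T\Big\{\sum_{I\notin T}\beta_I^2+\epsilon^2(1+\#T)\Big\}.$$
With $T=H$, Lemma 1 and (2) show that this is $O(\lambda^{2-r})$ on $\Theta_0(M)$. By Theorem 1, this rule cannot be hereditary. $\diamond$

## 6 Appendix: a single function in Theorem 1

We apply (4) repeatedly. Start from $f_0=0$. Given $f_{i-1}$, choose a small $\epsilon_i$ and a test function $\theta_i$ at that noise level such that $f_i=f_{i-1}+\theta_i$ satisfies
$$R_{\epsilon_i}(f_i)\ge\frac c2\,\lambda_i^{2-r}L_i^{e}.$$
The index $i$ marks quantities attached to $\epsilon_i$. We can take each $\epsilon_i$ so small that the following conditions hold.

- All non-zero coefficients of $f_{i-1}$ have level less than $j_{0,i}$, and $b_i^{2-r}\le\frac12b_{i-1}^{2-r}$, with $b_0=1$.
- If $f_{i-1}$ has $k_{i-1}$ non-zero coefficients, then $k_{i-1}\nu^r\le M^2$ whenever $\nu^2<2^{-j_{0,i}}$.
- The norms $\|\theta_i\|_2$ decrease so fast that $f=\sum_i\theta_i$ satisfies $R_{\epsilon_i}(f)\ge\frac c4\lambda_i^{2-r}L_i^e$ for every $i$.

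The last condition can be met for two reasons. First, $\|\theta_i\|_2^2\le M^2b_i^{2-r}$ by Lemma 2. Second, $R_\epsilon$ is lower semicontinuous on $\mathbb L_2$ for fixed $\epsilon$, by Fatou's lemma applied with the likelihood ratios.

It remains to bound the radius of $f$. By the first condition, $\|f\|_2^2\le2M^2$, and the sum in (2) is at most
$$\sum_{i:\,b_i\le\nu}M^2b_i^{2-r}\le2M^2\nu^{2-r}.$$

For (3), note that the $\theta_i$ have disjoint sets of coefficients. So the quantities $\bar\beta_I(\nu)$ of $f$ dominate those of each $\theta_i$, and $Q_f\le\sum_iQ_{\theta_i}$. Given $\nu$, let $i$ be the largest index with $\nu^2<2^{-j_{0,i}}$; if there is none, $Q_f(\nu)=0$. The terms after $i$ vanish. Term $i$ is at most $M^2$ by Lemma 2. The earlier terms add up to at most $k_{i-1}\nu^r\le M^2$.

Thus $f\in\Theta_\kappa(\sqrt2M)$. Starting with $M/\sqrt2$ in place of $M$ completes the proof of Theorem 1. $\square$
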